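# Nearly Quadratic Bounds on the Crossings of Beta Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta mixtures are used to separate clean from noisy similarity scores. The number of histogram bins needed to determine a mixture, and the number of thresholds in the resulting filter, are both controlled by the zeros of a sum of $t$ terms $c\,x^a(1-x)^b$ with real exponents. Counting these zeros is an open problem of fewnomial theory, for which the best published bounds are cubic in $t$. We prove the bound $t^{2+o(1)}$ on $[\delta,1-\delta]$ whenever the exponents and $1/\delta$ have size at most $\exp(t^{o(1)})$. No condition is placed on the coefficients or on the gaps between exponents. It follows that any $k^{2+o(1)}$ bins determine a $k$-component Beta mixture density in this range, even after trimming. We also show that a trinomial and a $t$-nomial of degree $\exp(t^{o(1)})$ have at most $t^{5/2+o(1)}$ isolated positive common zeros. The main tool is a maximum principle for two-point Wronskians.

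## I. Introduction

Mixtures of Beta distributions are a standard model for scores in the unit interval. Ahmad, Murphy and Krylov [1] fit two components to cosine similarities, remove the tails attributed to label noise, and refit. They support this procedure by an identifiability theorem for two components whose shape parameters do not differ by an integer vector. That theorem takes the whole density as known. It leaves open how much of a binned or trimmed distribution determines the mixture, and what happens with more components.

Both questions lead to the zeros of
$$f(x)=\sum_{i=1}^t c_i\,x^{a_i}(1-x)^{b_i},\qquad a_i,b_i,c_i\in\mathbb R, \tag{1}$$
since the difference of two $k$-component mixtures has this form with $t=2k$. For Gaussians the corresponding count is linear, a fact that underlies learning by moments [2]. For (1), the best bounds have been cubic since the work of Koiran, Portier and Tavenas [3].

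The cubic bounds remove the $t$ terms one at a time by Rolle's theorem, and pay at each step for the roughly $t^2$ zeros of a Wronskian. We show that most of this payment can be avoided. The contributions are the following.

- If $|a_i|,|b_i|\le D$ and $D\ge t$, then for every integer $L\ge1$ a nonzero function (1) has at most
$$(C\log D)^{3L+4}\,t^{2+2/L}\log(1/\delta)$$
zeros in $[\delta,1-\delta]$ (Theorem 2). This holds uniformly as components collide or approach the integer differences excluded in [1].
- On the whole interval $(0,1)$, the exponent of $t$ is $2+2/L$ for separated exponents and $5/2+2/L$ for rational ones (Theorem 3).
- We deduce identifiability from trimmed histograms, and subcubic bounds for trinomial–$t$-nomial systems (Corollaries 1 and 2).

The factor involving $\log D$ is a real limitation: we do not improve the cubic bound for exponents of unrestricted size. The gain is also asymptotic, and gives nothing new for two components.

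## II. Related work on mixtures and fewnomials

The parameters of a finite Beta mixture are not identifiable in general [4]. Identifiable subfamilies are described in [1] and by Nguyen and Gupta [5]. We therefore ask when finitely many observed quantities determine the density, to which those results can then be applied.

Li, Rojas and Wang [6] reduced the positive solutions of a trinomial and a $t$-nomial to the zeros of (1), and proved the bound $2^t-2$. The bound $\frac23t^3+5t$ was obtained in [3] by a Wronskian method that goes back to Voorhoeve and van der Poorten [7]. The best published bound that we know is $\frac13t^3-\frac32t^2+\frac{25}6t-3$, due to El Hilany and Tavenas [8]. Binyamini et al. [9] likewise obtain a cubic bound for sums of real powers of polynomials.

Better estimates are known in two special cases. Avendaño [10] proved a linear bound when all $a_i,b_i$ are integers. Mousseau [11] bounded the multiplicity of a single solution by $(t-1)(t+2)/2$. Our count includes multiplicities, and so brings the total number of zeros close to the known bound for one point.

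Several ingredients below have precedents. The Toda equation for Wronskians is due to Darboux; see [12] for its role in the theory of holomorphic curves. Comparing a point with its mirror image is the idea of reflection coupling [13]. For spaces of polynomials, Karp and Purbhoo [14] express the Plücker coordinates through the zeros of the Wronskian, a phenomenon related to our Lemma 3. The subdivision in Sec. V is modeled on cuttings in computational geometry [15].

## III. Wronskians and the Cauchy kernel

**Setting.** Write $\Delta(c,r)$ for a closed disc, and put $\Omega=\Delta(0,100)$. The letter $C$ denotes absolute constants. Let $D\ge t$ exceed a large absolute constant, and put
$$B=\log D,\qquad \eta=D^{-10}.$$
Let $Q$ be holomorphic on $\Omega$ and real on the real axis, with $|Q-1|\le 1/100$. For $p=(\alpha,\beta)\in\mathbb R^2$ define $|p|=|\alpha|+|\beta|$ and
$$\lambda_p(z)=\frac{\alpha+\beta z}{Q(z)},\qquad e_p(z)=\exp\int_0^z\lambda_p .$$

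We are given holomorphic functions $f_1,\dots,f_t$ on $\Omega$ and vectors $p_i$ with $|p_i|\le D$. Abbreviate $\lambda_i=\lambda_{p_i}$ and $e_i=e_{p_i}$. For $S\subseteq[t]$, let $W_S$ be the Wronskian of $(f_i)_{i\in S}$, with $W_\emptyset=1$. In Secs. III–V we assume that, on $\Omega$ and for every $S$,
$$W_S=P_S\,e^{\psi_S}\prod_{i\in S}e_i,\qquad |\psi_S'|\le B|S|^2, \tag{W}$$
where $P_S$ is a product of at most $B|S|^2$ factors $(z-\zeta)/600$ with $|\zeta|\le500$. Thus the $f_i$ are linearly independent and $|P_S|\le1$ on $\Omega$. We verify (W) for Beta kernels in Sec. VI.

**Avoiding zeros.** Each estimate below involves the zeros of at most $t+1$ polynomials $P_S$, hence at most $D^5$ points. Call a point *clear* if it is at distance at least $D^{-C}$ from them. At a clear point, $|P_S|\ge e^{-C|S|^2B^2}$.

By the pigeonhole principle, every point is the center of a clear circle of radius at most $\eta/2$. Similarly, two clear points are joined by a clear path of bounded length within $\eta$ of the segment between them: translate the segment slightly and increase $C$. We repeatedly bound a holomorphic function on clear circles and then apply the maximum modulus principle.

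We will also need a standard factorization.

**Lemma 1.** *Let $g\not\equiv0$ be holomorphic, with $\max_{\Delta(c,10r)}|g|\le e^M\max_{\Delta(c,r)}|g|$. Then $g$ has at most $CM$ zeros in $\Delta(c,5r)$. If $P$ is the monic polynomial with these zeros, then $g=Pe^\psi$ with $|\psi'|\le CM/r$ on $\Delta(c,4r)$.*

*Proof.* Normalize so that $c=0$, $r=1$ and $\max_{\Delta(0,1)}|g|=|g(z_0)|=1$. Jensen's formula on $\Delta(z_0,9)$ bounds the number of zeros. We have $|g/P|\le e^M$ throughout, and $|g/P|(z_0)\ge e^{-CM}$. Apply Harnack's inequality to $M-\operatorname{Re}\psi$. ∎

**Removing components.** For $A\subseteq[t]$, let $L_A$ be the monic differential operator of order $|A|$ that annihilates $f_i$ for $i\in A$. Thus $L_Ah=W((f_i)_{i\in A},h)/W_A$, and
$$H_Ah:=P_A\,L_Ah$$
is holomorphic whenever $h$ is.

For $A\subsetneq S$ write $L_S=L_{S/A}L_A$, and put $n=|S\setminus A|$. If $n=1$, then $L_{S/A}=\partial-(\log(W_S/W_A))'$. The Cauchy kernel $K_{S/A}(y,x)$ is the solution in $y$ of $L_{S/A}K=0$ that equals $(y-x)^{n-1}/(n-1)!+O((y-x)^n)$ near a generic point $x$.

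Variation of parameters gives, for $A\subsetneq E\subsetneq S$,
$$K_{S/A}(y,x)=\int_x^yK_{E/A}(y,z)\,K_{S/E}(z,x)\,dz. \tag{2}$$
For a maximal chain $A=A_0\subset\dots\subset A_n=S$, it also gives
$$L_Ah(y)=\sum_{j<n}K_{A_{j+1}/A}(y,x)\,L_{A_j}h(x)+\int_x^yK_{S/A}(y,z)\,L_Sh(z)\,dz. \tag{3}$$
All functions here are single-valued and meromorphic, so any path avoiding the zeros of the Wronskians involved may be used.

Fix $K=K_{S/A}$, and define $K_0=1$ and $K_j=\det(\partial_x^a\partial_y^bK)_{0\le a,b<j}$. Let $d_0=1$ and $d_{j+1}/d_j=j!/(n-1-j)!$. For $0\le j\le n$ set
$$T_j(y,x)=\frac{P_A(y)\,P_S(x)\,K_j(y,x)}{d_j\,(y-x)^{j(n-j)}}.$$

**Lemma 2 (maximum principle).** *Each $T_j$ is holomorphic on $\Omega\times\Omega$, and $T_j(x,x)=P_A(x)P_S(x)$. Cut a disc in $\Omega$ along a diameter, and let $x^*$ denote the reflection of $x$ in that diameter. Let $v$ be harmonic on one closed half-disc. If the inequalities*
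$$|T_j(x^*,x)|\le e^{jv(x)},\qquad 0\le j\le n,$$
*hold on the boundary of the half-disc, then they hold inside.*

*Proof.* We have $K(y,x)=\sum_{i\in S\setminus A}g_i(y)g_i^*(x)$, where $g_i=L_Af_i$ and $g_i^*=\pm W_{S\setminus\{i\}}/W_S$. By Jacobi's identities, the Wronskians of $(g_i)_{i\in U}$ and $(g_i^*)_{i\in U}$ are $\pm W_{A\cup U}/W_A$ and $\pm W_{S\setminus U}/W_S$. The Cauchy–Binet formula therefore gives
$$K_j=\sum_{U\subseteq S\setminus A,\ |U|=j}\pm\frac{W_{A\cup U}(y)\,W_{S\setminus U}(x)}{W_A(y)\,W_S(x)}. \tag{4}$$
Hence $P_A(y)P_S(x)K_j$ is holomorphic. The Desnanot–Jacobi identity gives the Toda equation
$$K_j\,\partial_x\partial_yK_j-\partial_xK_j\,\partial_yK_j=K_{j+1}K_{j-1}. \tag{5}$$

For the model kernel $(y-x)^{n-1}/(n-1)!$, equation (5) shows by induction that the determinants are $d_j(y-x)^{j(n-j)}$. Near a generic diagonal point,
$$\partial_x^a\partial_y^bK=(y-x)^{n-1-a-b}\bigl(m_{ab}+O(y-x)\bigr),$$
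with the same constants $m_{ab}$ as for the model. Thus $K_j=(y-x)^{j(n-j)}(d_j+O(y-x))$, which proves the first assertion.

For $0<j<n$, equation (5) now reads
$$\partial_x\partial_y\log T_j=\frac{j(n-j)}{(y-x)^2}\left(\frac{T_{j+1}T_{j-1}}{T_j^2}-1\right).$$
This equation is invariant under simultaneous rotations and translations of $x$ and $y$, so we may take $x^*=\bar x$. Wherever $T_j\neq0$, we obtain
$$\nabla^2\log|T_j(\bar x,x)|=\frac{j(n-j)}{(\operatorname{Im}x)^2}\left(1-\operatorname{Re}\frac{T_{j+1}T_{j-1}}{T_j^2}\right). \tag{6}$$

Let $\varepsilon>0$, and maximize $\log|T_j(\bar x,x)|-jv(x)+\varepsilon|x|^2$ over both $j$ and $x$. Suppose that the maximum is finite and is attained at an interior point. If $0<j<n$, maximality in $j$ gives $|T_{j+1}T_{j-1}|\le|T_j|^2$, so (6) is nonnegative there. If $j=0$ or $j=n$, then (4) shows that $T_j$ is a function of $x$ times a function of $y$, so $\log|T_j(\bar x,x)|$ is harmonic there.

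In either case the maximized function has Laplacian at least $4\varepsilon$, which is impossible. The maximum thus lies on the boundary. Let $\varepsilon\to0$. ∎

Let $p\in\{p_1,\dots,p_t\}$. We call a set of indices *$(p,\mu)$-tame on $\Delta(c,r)$* if $r\ge D^{-2}$, $\Delta(c,3r)\subseteq\Omega$, and each of its indices satisfies $|\lambda_i-\lambda_p|\le\mu$ on $\Delta(c,3r)$. The last inequality always holds with $\mu=300D$, so we may assume $\mu\le300D$.

Iterating (2) directly would lose a factor $e^{Cs^2B^2}$ at each of $s$ steps. Lemma 2 reduces the total loss to nearly that of one step.

**Lemma 3.** *Let $A\subsetneq S$ and $|S|\le s\le t$. If $S\setminus A$ is $(p,\mu)$-tame on $\Delta(c,r)$, then for $x,y\in\Delta(c,2r)$,*
$$|P_A(y)P_S(x)K_{S/A}(y,x)|\le\left|\frac{e_p(y)}{e_p(x)}\right|\exp\bigl(\mu|x-y|+Cs^2B^4\bigr).$$

*Proof.* Dividing all $f_i$ by $e_p$ reduces the claim to $p=0$. Put $m=\lceil\log_22s\rceil$ and $\rho=r/m$. Let $\Theta=Cs^2B^2$ with a large constant, and define
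$$r_\nu=3r-\nu\rho,\qquad \mu_\nu=\mu+2Bs^2+2\nu\Theta/\rho\qquad(0\le\nu\le m).$$
Note that $\mu_\nu\eta\le1$. We prove by induction on $\nu$ that
$$|T_1(y,x)|\le e^{\mu_\nu|x-y|}\qquad(x,y\in\Delta(c,r_\nu)) \tag{7}$$
for all pairs $A\subsetneq S$ that satisfy the hypotheses and have $n\le2^\nu$. The case $\nu=m$ gives the lemma, because $|y-x|^{n-1}/(n-1)!\le e^{200}$.

For $n=1$, the kernel is $(W_S/W_A)(y)$ divided by $(W_S/W_A)(x)$, and (7) follows from (W).

For $n>1$, choose $E$ in (2) so that both smaller operators have order at most $2^{\nu-1}$. Integrate along a clear path near $[x,y]$. On it we have $|x-z|+|z-y|\le|x-y|+2\eta$ and $|P_E(z)|^{-2}\le e^{Cs^2B^2}$. The induction hypothesis gives, for clear $x$ and $y$,
$$|K(y,x)|\le\exp\bigl(\mu_{\nu-1}|x-y|+Cs^2B^2\bigr).$$
Cauchy's estimates on discs of radius $D^{-C}$ give a bound of the same form for each entry of $K_j$. Since $d_j\ge(n!)^{-j}$, it follows that
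$$|T_j(y,x)|\le\exp\bigl(j(\mu_{\nu-1}|x-y|+\Theta)\bigr)\qquad(0\le j\le n) \tag{8}$$
for clear $x,y$ with $|x-y|\ge D^{-C}$. By the maximum modulus principle in each variable, (8) holds for all $x,y\in\Delta(c,r_\nu+\rho/2)$.

Fix distinct $x_0,y_0\in\Delta(c,r_\nu)$. If $|x_0-y_0|\ge\rho$, then (8) implies (7). Otherwise take the disc of radius $\rho/2$ about their midpoint, and cut it along their perpendicular bisector. Choose scaled coordinates $\xi+i\upsilon$ in which the half containing $x_0$ is the upper unit half-disc. The function
$$v(x)=\mu_{\nu-1}|x-x^*|+\Theta\,(\xi^2-\upsilon^2+2\upsilon)$$
is harmonic there. The bracket is nonnegative on the diameter, where $|T_j|\le1$. It is at least $1$ on the semicircle, where (8) applies. Lemma 2 now gives
$$\log|T_1(y_0,x_0)|\le v(x_0)\le(\mu_{\nu-1}+2\Theta/\rho)\,|x_0-y_0|,$$
which is (7). ∎

## IV. Separating the components

The coefficients $c_i$ do not measure the size of $f$, because nearby components can cancel to any precision. We instead measure a group of components by what remains after the others are removed.

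Fix $\Lambda\subseteq[t]$ with $1\le|\Lambda|\le s\le t$, and a holomorphic function $h$ on $\Omega$. For $A\subseteq\Lambda$ define
$$\Phi(x)=\max_{\Delta(x,10\eta)}|H_\Lambda h|,\qquad N_A(x)=N_A(h;x)=\max_{\Delta(x,\eta)}|H_Ah|+\Phi(x).$$
In particular, $\Phi\le N_\Lambda\le2\Phi$.

**Lemma 4.** *There is $G=Cs^2B^4$ such that the following hold for $A\subseteq S\subseteq\Lambda$ and $x,y\in\Delta(0,10)$.*

*(a) $N_S(x)\le e^GN_A(x)$, and $N_A(x)\le e^G\max_{\Delta(x,11\eta)}|H_Ah|$.*

*(b) If $S\setminus A$ is $(p,\mu)$-tame on a disc containing $x$ and $y$, then*
$$\frac{N_A(y)}{|e_p(y)|}\le e^{G+\mu|x-y|}\left(\frac{N_A(x)}{|e_p(x)|}+\max_{[x,y]}\frac{N_S}{|e_p|}\right).$$

*(c) There is $h_0\in\operatorname{span}(f_i:i\in\Lambda)$, depending on $x$, such that $N_S(h-h_0;x)\le e^G\Phi(x)$ for all $S\subseteq\Lambda$.*

*Proof.* Fix a maximal chain from $A$ to $S$. Near clear points, the first-order factors of $L_{S/A}$ have coefficients bounded by $D^C$. Repeated Cauchy estimates around a clear circle give
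$$|H_Sh(x)|\le e^{Cs^2B^2}\max_{\Delta(x,\eta)}|H_Ah|. \tag{9}$$
The same bound holds for each $|L_{A_j}h(x')|$ at a clear point $x'\in\Delta(x,\eta/2)$.

Apply (3) from $x'$ to the points of a clear circle about $y$, and bound the kernels by Lemma 3. Under the hypothesis of (b), this gives
$$\left|\frac{H_Ah(y)}{e_p(y)}\right|\le e^{Cs^2B^4+\mu|x-y|}\left(\frac{\max_{\Delta(x,\eta)}|H_Ah|}{|e_p(x)|}+\max_{\operatorname{dist}(z,[x,y])\le3\eta}\left|\frac{H_Sh(z)}{e_p(z)}\right|\right). \tag{10}$$
Taking $S=\Lambda$, $\mu=300D$ and $|y-x|\le5\eta$ shows that, for every $A$,
$$\max_{\Delta(x,5\eta)}|H_Ah|\le e^{Cs^2B^4}N_A(x). \tag{11}$$
Now (a) follows from (9) and (11), and (b) follows from (10) and (11).

For (c), use a chain from $\emptyset$ to $\Lambda$. Let $h_0$ have the same derivatives as $h$ of orders below $|\Lambda|$ at $x'$. For $h-h_0$ the sum in (3) vanishes, and so the first term in (10) can be omitted. Since $h$ and $h-h_0$ have the same $\Phi$, we get $N_\emptyset(h-h_0;x)\le e^{Cs^2B^4}\Phi(x)$. Apply (a). ∎

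Let $\Gamma=C_1G$, where $C_1$ is a large absolute constant. For $i\in\Lambda$, define the *window* of $i$ and its complement by
$$X_i=\{j\in\Lambda:|p_j-p_i|\le30\Gamma\},\qquad Y_i=\Lambda\setminus X_i.$$
The next lemma shows that the size of a function is detected by a single window.

**Lemma 5.** *For $A\subsetneq\Lambda$ and $x\in\Delta(0,5)$,*
$$N_A(x)\le e^{Cs^2B^5}\max_{i\in\Lambda\setminus A}N_{A\cup Y_i}(x).$$

*Proof.* By Lemma 4(c) and the triangle inequality, it suffices to treat $h\in\operatorname{span}(f_i:i\in\Lambda)$. Then $N_\Lambda=0$. For $D^{-2}\le r\le1$, measure distances between the vectors $p_i$ by the norm
$$\|(\alpha,\beta)\|_r=r|\alpha+\beta x|+r^2|\beta|.$$

Suppose that $\Lambda\setminus A$ has diameter at most $4\Gamma$. Suppose also that $U,V\subseteq\Lambda\setminus A$ have diameter at most $\varepsilon\Gamma$ and contain indices with vectors $p$ and $q$, respectively, where $\|p-q\|_r\ge\Gamma$. Here $\varepsilon$ is a small absolute constant. We claim that
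$$N_A(x)\le e^{C\Gamma}\bigl(N_{A\cup U}(x)+N_{A\cup V}(x)\bigr). \tag{12}$$

The harmonic function $\log|e_q/e_p|$ has gradient at least $\Gamma/(3r)$ somewhere in $\Delta(x,r/2)$. Hence there are $y,z\in\Delta(x,r)$ at which its value at $y$ exceeds its value at $z$ by at least $c_0\Gamma$, with $c_0>0$ absolute.

Put $R=(N_{A\cup U}(x)+N_{A\cup V}(x))/|e_p(x)|$. Lemma 4(b) with $S=\Lambda$ bounds $N_{A\cup U}$ and $N_{A\cup V}$ by $e^{C\Gamma}R|e_p|$ on $\Delta(x,r)$. Applying it with $S=A\cup U$ and with $S=A\cup V$ then gives
$$N_A(y)\le e^{G+C\varepsilon\Gamma}\left|\frac{e_p(y)}{e_p(z)}\right|N_A(z)+e^{C\Gamma}R|e_p(y)|,$$
$$N_A(z)\le e^{G+C\varepsilon\Gamma}\left|\frac{e_q(z)}{e_q(y)}\right|N_A(y)+e^{C\Gamma}R|e_p(z)|.$$
Substitute the second inequality into the first. The coefficient of $N_A(y)$ on the right is at most $e^{2G+C\varepsilon\Gamma-c_0\Gamma}$, which is below $1/2$ for small $\varepsilon$ and large $C_1$. Thus $N_A(y)\le e^{C\Gamma}R|e_p(y)|$. One more application of Lemma 4(b), with $S=\Lambda$, moves this bound to $x$ and proves (12).

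A set of diameter at most $4\Gamma$ in a normed plane splits into $O(1)$ parts of diameter at most $\varepsilon\Gamma$. As long as the remaining diameter exceeds $\Gamma$, inequality (12) lets us move one part into $A$ at the price of a factor $e^{C\Gamma}$. After $O(1)$ steps the remaining set is nonempty and has diameter at most $\Gamma$. Its diameter in $\|\cdot\|_{2r}$ is then at most $4\Gamma$, so we may double $r$ and repeat.

Start at $r=D^{-2}$, where the diameter is at most $1$, and finish with $r\in(1/2,1]$. After $O(B)$ rounds we have $N_A(x)\le e^{CB\Gamma}N_{A'}(x)$, where $A\subseteq A'\subsetneq\Lambda$ and $\Lambda\setminus A'$ has $|\cdot|$-diameter at most $26\Gamma$. For $i\in\Lambda\setminus A'$ we thus have $A'\supseteq A\cup Y_i$. Lemma 4(a) completes the proof. ∎

## V. Iterative component filtering

From now on $h=f=\sum c_if_i\not\equiv0$. A *cell* is a pair $(I,\Lambda)$ with $I=[c-r,c+r]\subseteq[-1,1]$ and $\Lambda\subseteq[t]$, where $r\ge1/D$ unless $\Lambda=\emptyset$. It has *cost* $M$ if, for some $p\in\{p_1,\dots,p_t\}$, the function $g=H_\Lambda f/e_p$ satisfies the hypothesis of Lemma 1 with these $c,r,M$.

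If $\Lambda=\emptyset$, then $f$ has at most $CM$ zeros in $I$. We will reach this case by subdividing cells and shrinking their sets $\Lambda$.

**Two geometric facts.** For $J=[c_J-\rho,c_J+\rho]$, let $aJ$ denote its dilation by $a$ about $c_J$, and put $\Delta_J=\Delta(c_J,20\rho)$.

(G1) *If $\lambda_q$ does not change sign on $100J$, there is an endpoint $w$ of $50J$ such that $|e_q|$ is nondecreasing along $[z,w]$ for every $z\in\Delta_J$.* Indeed, the segment makes an angle below $24^\circ$ with the real axis. On $\Delta(c_J,50\rho)$, the values of $\lambda_q$ lie within $31^\circ$ of a fixed real half-axis.

(G2) *Every subinterval $I'$ of $[-1,1]$ splits into $O(B)$ intervals $J$ of radius at least $1/D$ with $100J\subseteq I'$, and at most two leftover intervals of length $O(1/D)$.* This is a Whitney decomposition, stopped at scale $1/D$.

**Lemma 6.** *Let $(I,\Lambda)$ be a cell of cost $M$ with $1\le|\Lambda|\le s\le t$, and let $\kappa\ge1$. Then $I$ is covered by at most $C\kappa^2B^2$ cells whose sets have size at most $4s/\kappa$ and whose total cost is at most*
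$$CB^3M+C\kappa^2s^2B^7.$$

*Proof.* **Step 1: local behavior of $\Phi$.** Factor $g=Pe^\psi$ by Lemma 1. With $\zeta$ ranging over the zeros of $P$, define
$$\sigma(z)=|e^{\psi(z)}|\prod_\zeta(|z-\zeta|+\eta),\qquad \omega(x)=\frac Mr+\sum_\zeta\frac1{|x-\zeta|+\eta}.$$
Then $\int_I\omega\le CBM$. For $x,z\in\Delta(c,4r)$ we have $\sigma(z)\le\sigma(x)e^{C\omega(x)|z-x|}$.

Let $J\subseteq I$ have radius $\rho\in[1/(200D),r/100]$. Choose $x_J$ minimizing $\omega$ on $J$, and put
$$\omega_J=\omega(x_J),\qquad \sigma_J=\sigma(x_J),\qquad M_J=\rho\,\omega_J.$$
For any non-overlapping family of such intervals,
$$\sum_JM_J\le CBM. \tag{13}$$
For $z\in\Delta(c,3r)$, we also have
$$\Phi(z)\le2\sigma_J\,|e_p(z)|\exp\bigl(C\omega_J(|z-x_J|+\eta)\bigr). \tag{14}$$

When $J$ is fixed, the symbols $\lesssim$ and $\approx$ allow a factor $\exp(C(s^2B^5+BM_J))$. With this notation,
$$\Phi\approx\sigma_J|e_p|\quad\text{on }\Delta(c_J,50\rho). \tag{15}$$
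The upper bound is (14). For the lower bound, note that the mean of $\log|g|$ on the circle of radius $\eta$ about $z$ equals
$$\operatorname{Re}\psi(z)+\sum_\zeta\log\max(|z-\zeta|,\eta).$$
Compare this with $\log\sigma_J$. There are $O(M_J)$ zeros within $200\rho$ of $x_J$, and each contributes a difference of $O(B)$. The other zeros and $\psi$ contribute $O(M_J)$ in total.

**Step 2: a model curve for each window.** Put $u_i=N_{Y_i}/|e_i|$ for $i\in\Lambda$. By Lemma 4(b), there is $\Xi=e^{C\Gamma}$ such that
$$u_i(y)\le\Xi\Bigl(u_i(x)+\max_{[x,y]}\Phi/|e_i|\Bigr)\qquad(x,y\in\Delta(0,5)). \tag{16}$$
Split $I$ at the sign change of $\lambda_i-\lambda_p$, if there is one. On each part $e_i/e_p$ is monotone. Let $\tau$ be an endpoint of the part at which this ratio is largest, and put $\gamma=u_i(\tau)$. Call $i$ *active* at a point $x$ of the part if
$$\gamma>2\Xi\max_{[x,\tau]}\Phi/e_i.$$
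The active points form an interval ending at $\tau$, possibly empty. Define $E_i=\gamma e_i$ where $i$ is active, and $E_i=0$ elsewhere. Inequality (16), used in both directions, gives
$$E_i(x)\le2\Xi\,N_{Y_i}(x),\qquad u_i(x)\le3\Xi^2\Bigl(\frac{E_i(x)}{e_i(x)}+\max_{[x,\tau]}\frac\Phi{e_i}\Bigr). \tag{17}$$

**Step 3: subdivision and choice of the new set.** An *event of $i$* is the splitting point above, or an endpoint other than $\tau$ of an active interval. There are at most three per index.

An *event of the pair $i,j$* is a sign change of $\lambda_i-\lambda_j$, or an isolated solution of $\gamma e_i=\gamma'e_j$ for one of the at most four choices of their constants. Since $\lambda_i-\lambda_j$ changes sign at most once, there are at most nine per pair.

Put $n=s/\kappa$. Cut $I$ into $O(\kappa^2)$ pieces whose interiors each contain at most $n$ events of indices and at most $n^2$ events of pairs. Events with different labels are counted separately. Fix a piece. Let $\mathcal A$ be the set of indices that are active in its interior and have no event of their own there.

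If $|\mathcal A|>n$, consider the $\lfloor n\rfloor+1$ indices of $\mathcal A$ with the largest values of $E_i$ at the midpoint. One of them, the *leader* $\ell$, takes part in at most $2n$ pair events in the interior. Let $\Lambda_0$ consist of:

- the other $\lfloor n\rfloor$ of these indices;
- the partners of $\ell$ in those pair events;
- the indices with an event of their own in the interior.

Put $\Lambda'=\Lambda_0\setminus X_\ell$.

If $|\mathcal A|\le n$, let $\Lambda'=\Lambda_0$ consist of $\mathcal A$ and the indices with an event of their own. In this case there is no leader, and terms involving $\ell$ below are omitted.

In both cases $|\Lambda'|\le4n$. Decompose the piece by (G2), and fix one of the intervals $J$. For $i\in\Lambda\setminus\Lambda_0$, extend $E_i$ holomorphically from the interior of the piece. Either $E_i=0$, or $E_i\le E_\ell$ on the piece and $\lambda_i-\lambda_\ell$ does not change sign there. By (G1),
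$$|E_i|\le|E_\ell|\quad\text{on }\Delta_J. \tag{18}$$

**Step 4: two terms describe the remainder.** We show that there are constants $a>0$ and $b\ge0$ with
$$N_{\Lambda'}\approx a|e_p|+b|e_\ell|\quad\text{on }\Delta_J. \tag{19}$$
Put $A_i=\Lambda'\cup Y_i$. By Lemma 4(a), Lemma 5 and (15),
$$N_{\Lambda'}\approx\sigma_J|e_p|+\max_{i\in\Lambda\setminus\Lambda'}N_{A_i}, \tag{20}$$
where an empty maximum is zero. Each $i\in\Lambda\setminus\Lambda'$ falls under at least one of three cases.

*Case 1: $i\in X_\ell$.* The vectors indexed by $\Lambda\setminus A_i$ lie within $60\Gamma$ of $p_\ell$. Take $w$ from (G1) for $q=p_\ell-p$. By (15), for $z\in\Delta_J$ we have
$$\max_{[z,w]}\Phi/|e_\ell|\lesssim\sigma_J|e_p(z)/e_\ell(z)|.$$
Lemma 4(b), applied in both directions between $z$ and $w$, gives
$$N_{A_i}+\sigma_J|e_p|\approx\gamma_i|e_\ell|+\sigma_J|e_p|\quad\text{on }\Delta_J,\qquad \gamma_i=N_{A_i}(w)/e_\ell(w).$$
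Since $\Lambda'\cap X_\ell=\emptyset$, we have $A_\ell=Y_\ell$. The first inequality in (17) therefore yields $|E_\ell|\lesssim\gamma_\ell|e_\ell|$.

*Case 2: $i\notin\Lambda_0$, and $|\lambda_i-\lambda_p|\le C_2\omega_J$ somewhere on $50J$.* Here $C_2$ is a large absolute constant. The numerator of $\lambda_i-\lambda_p$ is affine and does not change sign on $100J$. Hence $X_i$ is $(p,C(\omega_J+\Gamma))$-tame on $\Delta_J$. Lemma 4(b) and (15) show that $N_{A_i}\approx\gamma_i'|e_p|$ on $\Delta_J$ for some constant $\gamma_i'$.

*Case 3: $i\notin\Lambda_0$, and $|\lambda_i-\lambda_p|>C_2\omega_J$ throughout $50J$.* Take $w$ from (G1) for $q=p_i-p$. It lies between $J$ and the endpoint $\tau$ of Step 2. An affine function of constant sign has mean modulus at least half its modulus at either endpoint. So between $w$ and any $x\in[w,\tau]$, the function $\log(e_i/e_p)$ increases by at least $C_2\omega_J|x-w|/3$. For large $C_2$ this offsets the growth in (14), and
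$$\max_{[w,\tau]}\Phi/e_i\lesssim\sigma_J\,e_p(w)/e_i(w).$$
Apply the second inequality in (17) at $w$, and then (16) along $[w,z]$ for $z\in\Delta_J$. Using (G1), (15) and (18), we obtain
$$N_{A_i}\lesssim N_{Y_i}\lesssim|E_i|+\sigma_J|e_p|\lesssim\gamma_\ell|e_\ell|+\sigma_J|e_p|\quad\text{on }\Delta_J.$$

Thus the terms of (20) in Case 3 are dominated by the others. Cases 1 and 2 now give (19).

**Step 5: the new cells.** The ratio $be_\ell/(ae_p)$ is monotone on $J$. Cut $J$ where it passes through $1$, if it does, and decompose both parts by (G2). For each resulting interval $J'$, fact (G1) shows that one term of (19) dominates throughout $\Delta_{J'}$. By the second inequality of Lemma 4(a), $(J',\Lambda')$ is then a cell of cost $C(s^2B^5+BM_J)$. Each $J$ produces $O(B)$ such cells.

There remain $O(\kappa^2B)$ leftover intervals of length $O(1/D)$. Partition $I$ into equal intervals of radius between $1/(200D)$ and $1/(100D)$, and keep those that meet a leftover. For such an interval $J$, apply Lemma 4(b) with $A=\emptyset$, $S=\Lambda$ and $\mu=300D$. Together with (15), it shows that $N_\emptyset/|e_p|\approx\text{const}$ on $\Delta_J$. Hence $(J,\emptyset)$ is a cell of cost $C(s^2B^5+BM_J)$.

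There are $O(\kappa^2B^2)$ cells in all. Summing their costs by (13) proves the lemma. ∎

**Theorem 1.** *Assume (W). For every integer $L\ge1$, a nonzero linear combination of $f_1,\dots,f_t$ has at most $(CB)^{3L+4}t^{2+2/L}$ zeros in $[-1,1]$, counted with multiplicity.*

*Proof.* Choose $i$ with $c_i\ne0$, and let $\Lambda=[t]\setminus\{i\}$. Then
$$H_\Lambda f/e_i=\pm c_iP_{[t]}\,e^{\psi_{[t]}-\psi_\Lambda},$$
so $([-1,1],\Lambda)$ is a cell of cost $M_0\le CBt^2$.

Put $\kappa=8t^{1/L}$. Apply Lemma 6 in $L$ rounds, leaving cells with empty sets unchanged. After $j$ rounds there are at most $n_j=(C\kappa^2B^2)^j$ cells, and their sets have size at most $s_j=t(4/\kappa)^j$. The powers of $\kappa$ cancel in the product $n_js_j^2\le(CB^2)^jt^2$. The total costs $M_j$ therefore satisfy
$$M_{j+1}\le CB^3M_j+C\kappa^2B^7(CB^2)^jt^2.$$
It follows that $M_L\le(CB)^{3L+4}t^{2+2/L}$. Since $s_L<1$, all final sets are empty, and Lemma 1 bounds the number of zeros by $CM_L$. ∎

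## VI. Beta mixture crossings and identifiability

We now return to (1). After rewriting $f$ in a maximal independent subfamily, we may assume that its terms are linearly independent.

Let $\theta=x(1-x)\,d/dx$. Then $\theta^j(x^a(1-x)^b)=x^a(1-x)^bq_j(x)$, where
$$q_0=1,\qquad q_{j+1}=(a-(a+b)x)\,q_j+x(1-x)\,q_j'.$$
The $\theta$-Wronskian of the terms indexed by $S$ is therefore their product times a nonzero polynomial $R_S$. If $t,|a_i|,|b_i|\le D$, the recurrence gives
$$\deg R_S\le\binom{|S|}2,\qquad \max_{|x|\le1}|R_S|\le D^{C|S|^2},\qquad R_S(0)=\prod_{i<j\text{ in }S}(a_j-a_i). \tag{21}$$

**Theorem 2.** *Let $2\le t\le D$ and $0<\delta\le1/4$. Let $f\not\equiv0$ be given by (1), with $|a_i|,|b_i|\le D$. For every integer $L\ge1$, the number of zeros of $f$ in $[\delta,1-\delta]$, counted with multiplicity, is at most*
$$(C\log D)^{3L+4}\,t^{2+2/L}\log(1/\delta).$$

*Proof.* We may assume that $D$ is large. For $x_0\in(0,1/2]$, substitute $x=x_0(1+10^{-5}z)$ and put $Q=x(1-x)/(x_0(1-x_0))$. Each term becomes a constant times $e_{p_i}(z)$, with $|p_i|\le D$, and
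$$W_S=\text{const}\cdot Q^{-\binom{|S|}2}R_S(x)\prod_{i\in S}e_i.$$
Put the zeros of $R_S$ with $|z|\le500$ into $P_S$. Put its other factors, the constant and the power of $Q$ into $e^{\psi_S}$. Then (W) holds.

The interval $[\delta,1/2]$ is covered by $O(\log(1/\delta))$ images of $[-1,1]$. Apply Theorem 1 to each, and use the symmetry $x\mapsto1-x$. ∎

A condition on the exponents allows us to include the tails.

**Theorem 3.** *Let $f,t,D,L$ be as in Theorem 2, and count zeros in $(0,1)$ with multiplicity.*

*(a) If all $a_i,b_i$ are rational with a common denominator at most $D$, there are at most $(C\log D)^{3L+4}t^{5/2+2/L}$ zeros.*

*(b) If $|a_i-a_j|\ge1/D$ and $|b_i-b_j|\ge1/D$ for all $i\ne j$, there are at most $(C\log D)^{3L+5}t^{2+2/L}$ zeros.*

*Proof.* By symmetry it suffices to consider $(0,1/2]$. The lowest nonzero coefficient of $R_S$ has modulus at least $D^{-|S|^2}$. This follows in (a) by clearing denominators, and in (b) from (21). By Jensen's formula, $R_S$ has at most $C|S|^2B/\tau$ zeros in $0<|x|\le e^{-\tau}$.

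We use the Wronskian form of Rolle's theorem [7], [8, Lemma 2.1]. For linearly independent real analytic functions $f_1,\dots,f_t$ on an interval, every nonzero real combination $f$ satisfies
$$Z(f)\le t-1+2\sum_{j=1}^tZ\bigl(W(f_1,\dots,f_j)\bigr),$$
where $Z$ counts zeros in that interval with multiplicity. Consequently,
$$f\text{ has at most }t+Ct^3B/\tau\text{ zeros in }(0,e^{-\tau}). \tag{22}$$
Part (a) follows from (22) with $\tau=\sqrt t$ and Theorem 2 with $\delta=e^{-\sqrt t}$.

For (b), use (22) with $\tau=t$. Use Theorem 2 where $\log(1/x)\le C_3B$, for a large constant $C_3$. To cover the remaining range, substitute
$$x=\exp\bigl(-\tau(1+z/2000)\bigr),\qquad C_3B\le\tau\le t.$$
Only $O(\log t)$ values of $\tau$ are needed. Take $Q=1$ and $p_i=(-a_i\tau/2000,0)$. Then $W_S/\prod_{i\in S}e_i$ is a constant times $R_S(x)$ times a power of $1-x$. On $\Delta(0,1000)$ we have $|x|\le e^{-\tau/2}$, so the logarithmic derivative of this power is at most $1$ in modulus.

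On the same disc, $|R_S(x)|\le D^{C|S|^2}$. The image of $\Delta(0,100)$ contains the full circle $|x|=e^{-\tau}$, on which
$$\max|R_S|\ge|R_S(0)|\ge D^{-|S|^2}.$$
Lemma 1 with $r=100$ therefore gives (W), with $D^C$ in place of $D$. Theorem 1 completes the proof. ∎

**Trimmed histograms.** Consider Beta mixture densities with at most $k$ components and shape parameters in $(0,D]$, where $D\ge2k$. Let $Z_k$ be the bound of Theorem 2 for $t=2k$, minimized over $L$. If $\log D$ and $\log(1/\delta)$ are $k^{o(1)}$, then letting $L$ grow slowly gives $Z_k=k^{2+o(1)}$.

**Corollary 1.** *Let $F$ and $\tilde F$ be two such densities.*

*(a) If they assign proportional probabilities to more than $Z_k$ disjoint open subintervals of $[\delta,1-\delta]$, then $F=\tilde F$.*

*(b) For any $\pi\in(0,1)$, the Bayes decision region $\{\pi F>(1-\pi)\tilde F\}$ has at most $Z_k$ boundary points in $[\delta,1-\delta]$.*

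*(c) Unless it is constant, $F$ has at most $Z_k$ critical points in $[\delta,1-\delta]$.*

*Proof.* In (a), some difference $F-c\tilde F$ has integral zero on each interval, and hence a zero in each. Theorem 2 forces $F=c\tilde F$, and normalization gives $c=1$. For (b) and (c), apply Theorem 2 to $\pi F-(1-\pi)\tilde F$ and to $F'$, each of which has at most $2k$ terms. ∎

The bins in (a) may be placed anywhere in $[\delta,1-\delta]$, and only ratios of their probabilities are used. The statement thus applies after the tails have been cut off, without knowledge of the discarded mass.

**Polynomial systems.** Theorem 3 also bounds the solutions of sparse systems.

**Corollary 2.** *Consider two real bivariate polynomials of degree at most $d$, with three and $t\ge2$ terms. Put $D=\max(t,2d^2)$. For every integer $L\ge1$, they have at most*
$$(C\log D)^{3L+4}\,t^{5/2+2/L}$$
*isolated common zeros in the positive quadrant. If no two exponent vectors of the $t$-nomial differ by a vector parallel to an edge of the trinomial's Newton polygon, the bound improves to $(C\log D)^{3L+5}t^{2+2/L}$.*

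*Proof.* If that Newton polygon is a segment, the trinomial vanishes on at most two binomial curves in the quadrant. Descartes' rule then gives the bound $2(t-1)$. If its three coefficients have the same sign, there are no solutions.

Otherwise, as in [6], a monomial change of variables turns the trinomial equation into $x+y=1$, and the $t$-nomial into a function (1). The pairs $(a_i,b_i)$ are the coordinates of its exponent vectors in a basis of two edge vectors. By Cramer's rule, their sizes and their common denominator are at most $2d^2$. Under the additional hypothesis the $a_i$ are distinct, as are the $b_i$, and so they are $1/D$-separated. Apply Theorem 3. ∎

## VII. Conclusion

We have shown that a sum of $t$ Beta kernels has at most $t^{2+o(1)}$ zeros away from the extreme tails, for all real exponents of size $\exp(t^{o(1)})$. The same quantity bounds the number of histogram bins needed to identify a Beta mixture density and the number of thresholds in a Bayes filter. Colliding components and integer differences, which obstruct the recovery of parameters, do not affect these bounds.

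Two problems remain. The first is to remove the dependence on $D$ and $\delta$, which would give a nearly quadratic bound for all trinomial–$t$-nomial systems. The second is to go below the exponent $2$. Since our count includes multiplicities, this would require a subquadratic bound on the order of a single real zero.
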